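\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem*{informal}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ss}{\mathcal{S}}
\newcommand{\Pp}{\mathcal{P}}
\DeclareMathOperator{\med}{median}

\title{Natural Analysts Without Discretization:\\ Gain and Monotonicity in Adaptive Data Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Answering $T$ adaptively chosen statistical queries takes about $\sqrt T$ samples in the worst case, against $\log T$ for queries fixed in advance. Zrnic and Hardt proposed to close this gap for natural analysts by modeling them as stable dynamical systems. Their bounds grow polynomially with the number of queries per round and, outside a linear special case, need a discrete state. We ask which control-theoretic properties give polylogarithmic sample complexity with no limit on the analyst's memory, dimension or precision.

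We first determine what input--output stability achieves. For analysts of gain $G$, the optimal error from $n$ samples over a long polynomial horizon is $\tilde\Theta(n^{-1/2}+(1-1/G)_+)$. Gain at most one is nearly as benign as no adaptivity, while any fixed gain above one is, at small constant accuracy, nearly as hard as full adaptivity.

We then show that stability is unnecessary for analysts that preserve order. Call an analyst \emph{monotone} if larger answers lead to pointwise larger queries, as in dynamic programming and monotone fixed-point iteration. A simple stateless mechanism answers every monotone analyst with error $O(\log^2(nT)/\sqrt n)$, even if the analyst is discontinuous, remembers everything and adapts after each query. Gaussian noise addition cannot do this. The proof uses neither differential privacy nor compression. It traps the interaction between reference trajectories whose distance halves in expectation with each of $O(\log(nT))$ random bits.
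\end{abstract}

\section{Introduction}

A data set is rarely consulted once. Each result suggests the next question, and a question chosen in this way is no longer independent of the data that will answer it. Adaptive data analysis studies the cost of this feedback in the statistical query model~\cite{dwork2015preserving,hardt2014preventing}.

If $T$ queries are fixed in advance, empirical means on $n$ samples have error $O(\sqrt{\log(T)/n})$. If the queries are adaptive, noise addition gives $\tilde O(T^{1/4}/\sqrt n)$~\cite{bassily2016algorithmic}. Recent work has revisited the dependence on the accuracy; see~\cite{gribelyuk2026} and the mechanism of Lyu as described in~\cite{cohen2026}. The polynomial dependence on $T$ is unavoidable, since on a large domain $O(n^2)$ adaptive queries defeat every mechanism~\cite{steinke2015interactive}. Known ways around this barrier assume a small domain or few rounds of adaptivity~\cite{dwork2015preserving,bassily2016algorithmic}, a dense distribution~\cite{huh2026}, or a query matrix of small factorization norm~\cite{nikolov2026}.

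Zrnic and Hardt~\cite{zrnic2019natural} suggested restricting the way the analyst reacts. They model the analyst as an unknown dynamical system and impose contraction conditions on it. For $d_q$ queries per round and an effective memory of $K$ rounds, they obtain error $\tilde O(\sqrt{Kd_q/n})$ or $\tilde O((Kd_q)^{1/4}/\sqrt n)$, depending on the condition. In their proofs, contraction serves to bound the number of answers that the analyst retains. This has two consequences. The bounds are vacuous for analysts that track many quantities at once, such as value iteration on a large state space. They also require a state of finite resolution, except for one class of linear systems.

This leaves open whether the dynamics of an analyst can protect it when it retains \emph{every} answer to full precision. Zrnic and Hardt also point to two related needs: a framework for time-independent guarantees that does not rest on differential privacy, and a closer link between control-theoretic and algorithmic stability.

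\subsection{Our Contributions}

We study two classical tools for reasoning about feedback loops, small gain~\cite{zames1966} and monotonicity~\cite{angeli2003}. Neither limits the size of the analyst's state.

\paragraph{Temperate analysts.}
An analyst is \emph{$G$-temperate} if moving each past answer by at most $\epsilon$ moves the next query by at most $G\epsilon$ at every point. The number $G$ is its gain.

\begin{informal}[Informal result for temperate analysts]
Let $b=(1-1/G)_+$. An efficient mechanism answers $T$ queries of any $G$-temperate analyst with error $b/2+O(\sqrt{\log(n)\log(T)/n})$. Conversely, for $b>0$ and $T\geq\tilde O(n^2/b^6)$, every mechanism has error $\Omega(b)$, and error $b/2-O(b^2)$ when $b$ is small.
\end{informal}

The upper bound is a short application of uniform stability. The main work is in the converse, which shows that there is essentially no intermediate regime. At small constant accuracy, the sample complexity is polylogarithmic in $T$ for $G\leq1$ and is $\tilde\Theta(\sqrt T)$ for each fixed $G>1$.

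\paragraph{Monotone analysts.}
Any analyst that compares an answer with a threshold has infinite gain. Our main result shows that such analysts can still be answered at nearly the non-adaptive rate, provided that larger answers lead to pointwise larger queries.

\begin{informal}[Informal result for monotone analysts]
A stateless mechanism, running in linear time per query, answers $T$ queries of any monotone analyst with error $O(\log^2(nT)/\sqrt n)$.
\end{informal}

The bound holds on every domain and for all $T$ answers simultaneously. We know of no earlier bound for this class better than those for arbitrary analysts, so the dependence on $T$ improves exponentially. Monotone analysts do overfit standard mechanisms, including the Gaussian mechanism (Proposition~\ref{gaussian}).

The result also degrades gracefully. If the analyst works in $r$ monotone phases, and redesigns its procedure arbitrarily and without notice between phases, error $\tilde O(\sqrt{r/n})$ is achievable (Theorem~\ref{phases}). Thus an entire monotone computation costs about as much as one non-adaptive batch.

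\subsection{Proof Technique Overview}

For temperate analysts, the mechanism shrinks its answers until the loop contracts. That contraction gives uniform stability is a familiar idea~\cite{bousquet2002,hardt2016train,kozachkov2022}, and we conclude with the bounds of~\cite{feldman2019,bousquet2020}. For the converse, we show that no mechanism can damp the loop much better than shrinkage does. The analyst hides a signal under random offsets, a form of dithering~\cite{zames1976}, and amplifies it through the mechanism until it becomes a bit. This gadget plays the role of an arbiter in a digital circuit~\cite{marino1981}. It lets a temperate analyst simulate an arbitrary one, in particular the attack of Steinke and Ullman~\cite{steinke2015interactive}.

For monotone analysts, the main tool is a family of \emph{reference trajectories}. Imagine answering every query with its population value plus a small constant, or minus a small constant. Both runs are independent of the data, and by monotonicity the real run stays between them. Comparisons of this kind appear in stepwise multiple testing~\cite{goeman2010} and in optimistic value iteration~\cite{azar2017}. They do not give accuracy by themselves, because the two reference runs can be far apart.

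If the mechanism adds one shared random shift to all its answers, the real run falls into the upper or the lower part of this bracket, and the expected width halves. Random shifts are also used in derandomization and replicability~\cite{saks1999,impagliazzo2022}, where they cost a polynomial factor in the number of estimates. Our new ingredient is a way to nest the shifts so that each acts \emph{inside the bracket selected by the previous ones}. The width then decreases geometrically, while the errors only add.

\section{Analysts as Input--Output Systems}

\subsection{Problem Setting}

A mechanism holds a data set $\Ss$ of $n$ independent samples from an unknown distribution $\Pp$ on a domain $\D$. A query is a measurable function $q:\D\to[0,1]$. We write $q(\Pp)$ for its population mean and $q(\Ss)$ for its empirical mean. Inequalities between queries or vectors are pointwise.

In the model of~\cite{zrnic2019natural}, the analyst updates a hidden state $h_t=\psi_t(h_{t-1},a_{t-1})$ and asks $q_t=f_t(h_t)$, receiving the answer $a_t$. We make no assumption on the state space. Unrolling the recursion gives
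\[
q_t=g_t(a_1,\dots,a_{t-1}),\qquad t=1,\dots,T,
\]
and our conditions concern only the maps $g_t$, defined on $\R^{t-1}$. A vector-valued query is asked one coordinate at a time, so $t$ rounds of $d_q$ queries correspond to $T=td_q$. Randomized analysts are covered by conditioning on their coins.

A mechanism is \emph{$(\epsilon,\delta)$-accurate} for a class of analysts if, for every $\Pp$ and every analyst in the class,
\[
\max_{t\leq T}|a_t-q_t(\Pp)|\leq\epsilon
\]
with probability at least $1-\delta$. It knows $T$, $\delta\in(0,1/2]$ and the class, but not the maps $g_t$. The letter $C$ denotes absolute constants.

\section{Temperate Analysts: Motivation and Generalization}

\begin{definition}[Temperate analyst]
An analyst is \emph{$G$-temperate} if, for all $t$ and all $a,a'\in\R^{t-1}$,
\[
\sup_{x\in\D}|g_t(a)(x)-g_t(a')(x)|\leq G\|a-a'\|_\infty .
\]
\end{definition}

For example, take a $\lambda$-progressive analyst in the sense of~\cite{zrnic2019natural}, such as a stable recurrent network. Its state map is $\lambda$-contractive in the state and $L$-Lipschitz in the answers, which we measure in $\ell_\infty$. If its query maps are $L'$-Lipschitz into the supremum norm, summing a geometric series shows that its gain is at most $LL'/(1-\lambda)$.

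Dynamic programming gives an example at the critical gain. Let a data point $x$ be a random disturbance. Under action $u$, it takes state $s$ to state $\Gamma(s,u,x)$ and yields reward $\rho(s,u,x)\in[0,1]$. Value iteration over $H$ steps, with values normalized by $H$, asks
\begin{equation}\label{eq:bellman}
q_{s,u}(x)=\rho(s,u,x)/H+v(\Gamma(s,u,x)),
\end{equation}
projected onto $[0,1]$, and then sets $v(s)=\max_u a_{s,u}$. This analyst is $1$-temperate for every horizon and every finite state space, with no discounting.

\subsection{Generalization via Damping}

The \emph{damped mechanism} with parameter $\theta\in[0,1]$ answers $a_t=\frac12+\theta\big(q_t(\Ss)-\frac12\big)$.

\begin{lemma}\label{damping}
Suppose that $\theta G<1$. When a $G$-temperate analyst interacts with the damped mechanism, replacing one sample changes each query by at most $\frac{\theta G}{(1-\theta G)n}$ in supremum norm.
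\end{lemma}

\begin{theorem}\label{smallgain}
Let $b=(1-1/G)_+$. For a suitable $\theta$, the damped mechanism is $(\epsilon,\delta)$-accurate for $G$-temperate analysts, where
\[
\epsilon=\frac b2+C\sqrt{\frac{\log(en)\log(eT/\delta)}{n}}.
\]
\end{theorem}

\subsection{Limitations}

The term $b/2$ is the bias of shrinkage, and it does not vanish as $n$ grows. No mechanism avoids it over a long horizon, even one that is randomized, stateful and computationally unbounded.

\begin{theorem}\label{converse}
There are absolute constants $b_0,\delta_1\in(0,1/4]$ and $C$ with the following property. For every $n$ there is a finite domain on which, whenever
\[
b=1-1/G\in(0,b_0]\qquad\text{and}\qquad T\geq Cn^2b^{-6}\log^2(n/b),
\]
no mechanism is $\big(\frac b2(1-\frac{b}{2b_0}),\delta_1\big)$-accurate for $G$-temperate analysts.
\end{theorem}

The class grows with $G$, so for $b>b_0$ the error is at least $b_0/4$. A single query already forces error $\Omega(n^{-1/2})$. Hence, for $n^6\leq T\leq\mathrm{poly}(n)$, the optimal error is
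\[
\tilde\Theta\big(n^{-1/2}+(1-1/G)_+\big)
\]
uniformly in $G$. For fixed $G>1$ and sufficiently small fixed $\epsilon$, Theorem~\ref{converse} gives $n=\Omega(\sqrt T/\log T)$. This matches the upper bound for arbitrary analysts~\cite{bassily2016algorithmic} up to logarithmic factors.

\section{Monotone Analysts: Motivation and Generalization}

\begin{definition}[Monotone analyst]
An analyst is \emph{monotone} if $a\leq a'$ implies $g_t(a)\leq g_t(a')$, for all $t$.
\end{definition}

One can think of the queries as scores, and of the analyst as someone for whom good news never lowers a later score. Its reactions may be arbitrarily abrupt.

Value iteration~\eqref{eq:bellman} is monotone. It stays monotone if the maximum is replaced by the value of a zero-sum game. It also stays monotone if the analyst resets to zero all values below a cutoff, although the gain is then infinite. Another example is an analyst that grows a set of selected items, admitting an item when its estimated score passes a threshold, where the scores increase with the selected set. Threshold models of contagion have this form. More generally, any iteration $h\leftarrow\EE F(h,X)$ with $F$ nondecreasing in $h$ is a monotone analyst.

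Often a monotone computation is accompanied by non-monotone side queries. For instance, after each sweep of value iteration one may compute the greedy policy and ask diagnostic queries about it. The next definition covers this.

\begin{definition}[Negation depth]
An analyst has \emph{negation depth} at most $r$ if its rounds can be partitioned in advance into strata $1,\dots,r$ so that each query is nondecreasing in the answers from its own stratum and does not depend on answers from higher strata. Its dependence on answers from lower strata is arbitrary.
\end{definition}

The strata may be interleaved in time, and the mechanism does not know them. Monotone analysts have depth one, the example with diagnostics has depth two, and every analyst has depth at most $T$.

\subsection{The Cascade Mechanism}

Fix $r\leq T$ and set
\[
\ell=\Big\lceil\log_2\frac{10nrT}{\delta}\Big\rceil,\qquad R=r\ell+1,\qquad m=\lfloor n/R\rfloor,\qquad \gamma=\sqrt{\frac{\log(12rR^2T/\delta)}{2m}}.
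\]
We assume $m\geq1$, since otherwise our bound is met by always answering $1/2$. Note that $1/\gamma\leq\sqrt n$.

The \emph{cascade mechanism} forms disjoint blocks $\Ss_1,\dots,\Ss_R$ of $m$ samples each. It draws independent uniform signs $\sigma_1,\dots,\sigma_R\in\{-1,1\}$ once, before the first query. Given a query $q$, it computes $p_j(q)=\lfloor q(\Ss_j)/\gamma\rfloor$ for each $j$, sets $y_R=p_R(q)+\sigma_R$, and runs the recursion
\begin{equation}\label{eq:cascade}
y_j=\med\{\,y_{j+1}-4,\ \ p_j(q)+\sigma_j,\ \ y_{j+1}+4\,\},\qquad j=R-1,\dots,1.
\end{equation}
The answer is $\gamma y_1$. Each level reports its own shifted estimate unless that estimate strays too far from the level above. In this respect a single level resembles the reusable holdout~\cite{dwork2015generalization}.

\subsection{Reference Trajectories}

A \emph{rule} is a map $O$ from queries to integers, used to answer $q$ by $\gamma O(q)$. It is monotone if $q\leq q'$ implies $O(q)\leq O(q')$. The \emph{transcript} of an analyst under $O$ is the integer vector $(O(q_t))_t$. Given the blocks and signs, the cascade is a rule, which we call $O_*$.

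Let $p(q)=\lfloor q(\Pp)/\gamma\rfloor$. For $j\leq R$ and $c\in\{-2,0,2\}$, the \emph{reference rule} $O_{j,c}$ starts from
\[
y_j=p(q)+c,
\]
applies~\eqref{eq:cascade} at levels $j-1,\dots,1$, and returns $y_1$. Reference rules are used only in the analysis. The rule $O_{j,c}$ is determined by the information
\[
\F_j=\big((\Ss_i,\sigma_i):i<j\big).
\]
All these rules are monotone, because means, floors and medians are.

Fix a monotone analyst. Write $z^*$ for its transcript under $O_*$, and write $z^{j,c}$ and $q_t^{j,c}$ for its transcript and queries under $O_{j,c}$. The first lemma says that two runs can be compared by examining the queries of just one of them.

\begin{lemma}\label{comparison}
Let $O,O'$ be rules, with $O$ monotone. Let $z,z'$ be the transcripts of a monotone analyst under them, and let $q'_t$ be its queries under $O'$. If $O(q'_t)\leq O'(q'_t)$ for all $t$, then $z\leq z'$. The same holds with both inequalities reversed.
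\end{lemma}

In particular, $z^{j,-2}\leq z^{j,0}\leq z^{j,2}$. So level $j$ defines a bracket, divided into two parts by $z^{j,0}$. The next lemma shows that $\sigma_j$ selects the part that contains both the real run and the next bracket. Call a query $q$ \emph{$j$-typical} if $|p_i(q)-p(q)|\leq1$ for all $i\geq j$.

\begin{lemma}\label{nesting}
Suppose that $q_t^{j,c}$ is $j$-typical for all $t$ and $c$. Then
\[
z^{j,\sigma_j-1}\leq z\leq z^{j,\sigma_j+1}
\]
holds for $z=z^*$. If $j<R$, it also holds for $z=z^{j+1,c'}$ with any $c'\in\{-2,0,2\}$.
\end{lemma}

The hypothesis involves only queries that are independent of the blocks on which they are evaluated. It therefore follows from Hoeffding's inequality.

\subsection{Generalization via Bracketing}

After $\ell$ levels, the bracket contains a single integer vector with high probability.

\begin{proposition}\label{collapse}
Let $k+\ell\leq R$, and consider a monotone analyst that asks at most $T$ queries and is determined by $\F_k$. With probability at least $1-\delta/r$, we have $z^*=z^{k+\ell,0}$, and every answer of the cascade has error at most $4R\gamma$.
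\end{proposition}

So a monotone computation of any length uses up only $\ell$ levels. With high probability its whole transcript equals one that is independent of the remaining blocks, and those blocks can serve the next stratum.

\begin{theorem}\label{monotone}
The cascade mechanism is $(\epsilon,\delta)$-accurate for analysts of negation depth at most $r$, where
\[
\epsilon=4R\gamma\leq\frac{C\,r^{3/2}\log^2(nT/\delta)}{\sqrt n}.
\]
In particular, it answers every monotone analyst with error $O(\log^2(nT/\delta)/\sqrt n)$.
\end{theorem}

For monotone analysts this is optimal up to logarithmic factors. The mechanism evaluates each query at most $n$ times and uses $R$ random bits in total.

One consequence is a statistical version of Tarski's fixed point theorem. Uniform convergence over a grid would give error $\tilde O(\sqrt{d/n})$ for the following task.

\begin{corollary}\label{tarski}
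Let $F:[0,1]^d\times\D\to[0,1]^d$ be nondecreasing in its first argument, and not necessarily continuous. From $n$ samples and $\mathrm{poly}(d,n)$ evaluations of $F$, one can find a point $h$ such that, with probability at least $1-\delta$,
\[
\big\|h-\EE_{X\sim\Pp}F(h,X)\big\|_\infty\leq C\log^2(dn/\delta)/\sqrt n.
\]
\end{corollary}

\subsection{Limitations}

\textbf{Standard mechanisms.}
Monotonicity does not prevent overfitting by itself. Empirical answers fail after polynomially many queries, with or without independent Gaussian noise.

\begin{proposition}\label{gaussian}
Let $a_t=q_t(\Ss)+\xi_t$, where the $\xi_t$ are independent $N(0,s^2)$ variables and $0\leq s\leq1$. There are a distribution and a monotone analyst with $O(n^3\log(en))$ queries for which the error is at least $1/2$ with probability at least $1/4$.
\end{proposition}

\noindent\textbf{Orientation.}
The cascade shifts all answers in one direction, so it must know which direction is up. Call an analyst \emph{monotone up to signs} if it becomes monotone when $(q_t,a_t)$ is replaced by $(1-q_t,1-a_t)$ in some fixed set of rounds. If that set is announced, for instance by labeling each query as a reward or a loss, then Theorem~\ref{monotone} applies. The announcement is necessary.

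\begin{proposition}\label{orientation}
There are absolute constants $\alpha,\delta_1>0$ and $C$ such that, for every $n$ and $T\geq Cn^6$, on some finite domain no mechanism is $(\alpha,\delta_1)$-accurate for all analysts that are monotone up to signs.
\end{proposition}

\section{Beyond a Single Monotone Phase}

One of the motivating analysts of~\cite{zrnic2019natural} runs value iteration for a while, regroups the states in light of the results, and resumes. We say that an analyst works in \emph{$r$ monotone phases} if its interaction consists of at most $r$ consecutive segments of the following kind. At the start of a segment, it picks a monotone analyst as an arbitrary function of the past. It follows that analyst until it decides, again by an arbitrary function of the past, to end the segment. The mechanism is not told when this happens.

Here the dependence on $r$ can be improved by checking answers against a holdout and restarting when a check fails. This device is due to Dwork et al.~\cite{dwork2015preserving}; see also~\cite{rogers2019}.

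\begin{theorem}\label{phases}
For every $r\leq T$ there is an efficient mechanism, which may halt early, with the following guarantee. For any analyst and distribution, with probability at least $1-\delta$:
\begin{enumerate}
\item every released answer has error at most $C\sqrt{r/n}\,\log^2(nT/\delta)$;
\item if the analyst works in $r$ monotone phases, all $T$ queries are answered.
\end{enumerate}
\end{theorem}

Thus the validity of the answers does not depend on the analyst being natural. Up to logarithmic factors, the theorem extends the bound of~\cite{dwork2015preserving} for $r$ non-adaptive batches to $r$ monotone phases, each of which may be adaptive at every step. The sample size must be linear in $r$ in general, since the attack of Hardt and Ullman~\cite{hardt2014preventing} consists of $O(n)$ non-adaptive batches of polynomial size.

\section{Summary}

The dynamics of an analyst can give nearly non-adaptive error with no bound on its memory or precision. Bounded gain does so up to a threshold at $G=1$, and beyond it no mechanism does much better than shrinkage over a long horizon. Monotonicity does so at every gain, through a mechanism that confines the analyst to a shrinking bracket. We have not determined the optimal power of $\log T$ for monotone analysts. We also do not know whether $\frac12(1-1/G)$ is the exact limiting error when $G$ is far from one.

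\begin{thebibliography}{99}\small

\bibitem{angeli2003} D.~Angeli and E.~Sontag. Monotone control systems. \emph{IEEE Transactions on Automatic Control}, 2003.

\bibitem{azar2017} M.~G. Azar, I.~Osband, and R.~Munos. Minimax regret bounds for reinforcement learning. In \emph{ICML}, 2017.

\bibitem{bassily2016algorithmic} R.~Bassily, K.~Nissim, A.~Smith, T.~Steinke, U.~Stemmer, and J.~Ullman. Algorithmic stability for adaptive data analysis. In \emph{STOC}, 2016.

\bibitem{bousquet2002} O.~Bousquet and A.~Elisseeff. Stability and generalization. \emph{Journal of Machine Learning Research}, 2002.

\bibitem{bousquet2020} O.~Bousquet, Y.~Klochkov, and N.~Zhivotovskiy. Sharper bounds for uniformly stable algorithms. In \emph{COLT}, 2020.

\bibitem{cohen2026} E.~Cohen and U.~Stemmer. No escape from the quadratic barrier: Adaptive attacks on linear $\ell_2$ sketches. arXiv:2610.25008, 2026.

\bibitem{dwork2015generalization} C.~Dwork, V.~Feldman, M.~Hardt, T.~Pitassi, O.~Reingold, and A.~Roth. Generalization in adaptive data analysis and holdout reuse. In \emph{NIPS}, 2015.

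\bibitem{dwork2015preserving} C.~Dwork, V.~Feldman, M.~Hardt, T.~Pitassi, O.~Reingold, and A.~Roth. Preserving statistical validity in adaptive data analysis. In \emph{STOC}, 2015.

\bibitem{feldman2019} V.~Feldman and J.~Vondr\'ak. High probability generalization bounds for uniformly stable algorithms with nearly optimal rate. In \emph{COLT}, 2019.

\bibitem{goeman2010} J.~Goeman and A.~Solari. The sequential rejection principle of familywise error control. \emph{Annals of Statistics}, 2010.

\bibitem{gribelyuk2026} E.~Gribelyuk, H.~Lin, X.~Lyu, M.~Majid, D.~Woodruff, H.~Yu, and S.~Zhou. Adaptive data analysis and adversarial robustness on insertion-deletion streams. arXiv:2611.08699, 2026.

\bibitem{hardt2016train} M.~Hardt, B.~Recht, and Y.~Singer. Train faster, generalize better: Stability of stochastic gradient descent. In \emph{ICML}, 2016.

\bibitem{hardt2014preventing} M.~Hardt and J.~Ullman. Preventing false discovery in interactive data analysis is hard. In \emph{FOCS}, 2014.

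\bibitem{huh2026} J.~S. Huh. Efficient adaptive data analysis over dense data distributions. arXiv:2602.07732, 2026.

\bibitem{impagliazzo2022} R.~Impagliazzo, R.~Lei, T.~Pitassi, and J.~Sorrell. Reproducibility in learning. In \emph{STOC}, 2022.

\bibitem{kozachkov2022} L.~Kozachkov, P.~Wensing, and J.-J. Slotine. Generalization in supervised learning through Riemannian contraction. arXiv:2201.06656, 2022.

\bibitem{marino1981} L.~Marino. General theory of metastable operation. \emph{IEEE Transactions on Computers}, 1981.

\bibitem{nikolov2026} A.~Nikolov and H.~Tang. Private online release of adaptive linear queries. arXiv:2611.05602, 2026.

\bibitem{rogers2019} R.~Rogers, A.~Roth, A.~Smith, N.~Srebro, O.~Thakkar, and B.~Woodworth. Guaranteed validity for empirical approaches to adaptive data analysis. arXiv:1906.09231, 2019.

\bibitem{saks1999} M.~Saks and S.~Zhou. $\mathrm{BP_HSPACE}(S)\subseteq\mathrm{DSPACE}(S^{3/2})$. \emph{Journal of Computer and System Sciences}, 1999.

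\bibitem{steinke2015interactive} T.~Steinke and J.~Ullman. Interactive fingerprinting codes and the hardness of preventing false discovery. In \emph{COLT}, 2015.

\bibitem{valiant1986} L.~Valiant. Negation is powerless for Boolean slice functions. \emph{SIAM Journal on Computing}, 1986.

\bibitem{zames1966} G.~Zames. On the input-output stability of time-varying nonlinear feedback systems, Part I. \emph{IEEE Transactions on Automatic Control}, 1966.

\bibitem{zames1976} G.~Zames and N.~Shneydor. Dither in nonlinear systems. \emph{IEEE Transactions on Automatic Control}, 1976.

\bibitem{zrnic2019natural} T.~Zrnic and M.~Hardt. Natural analysts in adaptive data analysis. In \emph{ICML}, 2019. arXiv:1901.11143.

\end{thebibliography}

\appendix

\section{Preliminaries on Stability and Hardness}

Besides the inequalities of Hoeffding and Azuma, we use two published results. Theorems~\ref{monotone} and~\ref{phases} need neither of them.

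\begin{fact}[Uniform stability~\cite{bousquet2020}]\label{bkz}
Let $\Ss\mapsto q_\Ss$ map data sets to queries, and suppose that replacing one sample changes $q_\Ss$ by at most $\beta$ in supremum norm. Then, with probability at least $1-\delta$,
\[
|q_\Ss(\Ss)-q_\Ss(\Pp)|\leq C\Big(\beta\log(en)\log(e/\delta)+\sqrt{\log(e/\delta)/n}\Big).
\]
\end{fact}

\begin{fact}[Hardness of full adaptivity~\cite{steinke2015interactive}]\label{su}
There are absolute constants $\alpha_0,\delta_0\in(0,1/2]$ such that the following holds. For every $n$ there are a finite domain and a number $k_0=O(n^2)$ for which no mechanism with $n$ samples, even a computationally unbounded one, is $(\alpha_0,\delta_0)$-accurate for all analysts that ask $k_0$ queries.
\end{fact}

In the lower bounds we use this domain, set $\delta_1=\delta_0/2$, and fix a constant $\alpha\leq\alpha_0/2$ such that $1/\alpha$ is an integer.

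\section{Temperate Analysts: Proofs}

\subsection{Proof of Lemma~\ref{damping}}

Let $(q_t,a_t)$ and $(q_t',a_t')$ be the runs on two data sets that differ in one sample, and let $D=\max_t|a_t-a'_t|$. Then $\|q_t-q'_t\|_\infty\leq GD$, so $|a_t-a_t'|\leq\theta(GD+1/n)$ for every $t$. Hence $D\leq\theta/((1-\theta G)n)$. Multiplying by $G$ gives the claim. \qed

\subsection{Proof of Theorem~\ref{smallgain}}

Let $\eta=\sqrt{\log(en)\log(eT/\delta)/n}$. If $\eta\geq1$, take $\theta=0$. Otherwise take $\theta=(1-\eta)(1-b)$, so that $\theta G\leq1-\eta$. By Lemma~\ref{damping}, each map $\Ss\mapsto q_t$ satisfies the hypothesis of Fact~\ref{bkz} with $\beta=1/(\eta n)$. A union bound gives $\max_t|q_t(\Ss)-q_t(\Pp)|\leq C\eta$ with probability at least $1-\delta$. Finally, $|a_t-q_t(\Ss)|\leq(1-\theta)/2\leq(b+\eta)/2$. \qed

\subsection{Proof of Theorem~\ref{converse}}

Rescale queries and answers so that queries take values in $[-1,1]$. This preserves gains and doubles errors. Set
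\[
b_0=\alpha/8,\qquad w=2b/\alpha,\qquad \epsilon=b(1-2w)=b\Big(1-\frac b{2b_0}\Big).
\]
Then $b\leq w\leq1/4$. Write $[z]$ for the projection of $z$ onto $[-w,w]$.

Suppose that $\M$ is $(\epsilon,\delta_1)$-accurate for $G$-temperate analysts in the rescaled units. We construct a mechanism $\M'$ for arbitrary analysts that contradicts Fact~\ref{su}. It gives its sample to $\M$ and uses private coins of its own.

\paragraph{Amplification.}
An \emph{amplification step} acts on a register $z\in[-w,w]$. For $i=1,\dots,M$, draw $u_i$ uniformly from $[-1+w,1-w]$ and an independent uniform sign $s_i$. Ask $\M$ the constant query $u_i+s_iz$, and call the answer $a_i$. The new value of the register is
\begin{equation}\label{eq:amplify}
z^+=\Big[\frac GM\sum_{i=1}^Ms_i(a_i-u_i)\Big]=\Big[G\Big(z+\frac1M\sum_{i=1}^Ms_ie_i\Big)\Big],
\end{equation}
where $e_i=a_i-u_i-s_iz$ is the error of the $i$-th answer.

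Let $\bar e_i$ be the projection of $e_i$ onto $[-\epsilon,\epsilon]$. Condition on the sample, the coins of $\M$, and everything that precedes the draw of $(u_i,s_i)$. Then $\bar e_i=\varphi(u_i+s_iz)$ for a fixed function $\varphi$ with $|\varphi|\leq\epsilon$. The densities of $u_i+z$ and $u_i-z$ differ only on two intervals of length $2|z|$, where they differ by $1/(2(1-w))$. So the conditional expectation satisfies
\[
|\EE[s_i\bar e_i]|=\tfrac12\big|\EE[\varphi(u_i+z)-\varphi(u_i-z)]\big|\leq\frac{\epsilon|z|}{1-w}\leq b(1-w)|z|.
\]
Call the step \emph{regular} if
\[
\Big|\frac1M\sum_is_i\bar e_i\Big|\leq b(1-w)|z|+\frac{b^2w}{4}.
\]
Since $|s_i\bar e_i|\leq b$, the Azuma--Hoeffding inequality shows that a step is irregular with probability at most $2\exp(-Mb^2w^2/32)$.

Suppose that a step is regular, that all its errors are at most $\epsilon$, and that $z\geq b/2$. Then $b^2w/4\leq bwz/2$. Since $G(1-b)=1$, equation~\eqref{eq:amplify} gives
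\begin{equation}\label{eq:growth}
z^+\geq\big[G(1-b+bw/2)z\big]\geq\min\{w,(1+bw/2)z\}.
\end{equation}
The symmetric statement holds for $z\leq-b/2$.

\paragraph{Arbiters.}
A \emph{trial} replaces $z$ by $[z+\omega b/2]$, for a fresh uniform sign $\omega$, and then performs $J$ amplification steps. Here $J=O(b^{-2})$ is chosen so that $(1+bw/2)^J\geq2w/b=4/\alpha$. The trial is \emph{lucky} if $|[z+\omega b/2]|\geq b/2$. This has conditional probability at least $1/2$, whatever the value of $z$. An \emph{arbiter} performs $I$ consecutive trials.

Suppose that all steps of an arbiter are regular and all its errors are at most $\epsilon$. By~\eqref{eq:growth}, a lucky trial ends in $\{-w,w\}$. A trial that starts at $z\geq b$ ends at $w$, and one that starts at $z\leq-b$ ends at $-w$. Since $w\geq b$, we obtain:
\begin{itemize}
\item[(i)] if some trial is lucky, the arbiter ends in $\{-w,w\}$;
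\item[(ii)] if the arbiter starts at $z\geq b$ it ends at $w$, and if it starts at $z\leq-b$ it ends at $-w$.
\end{itemize}

\paragraph{The mechanism $\M'$.}
Let $V=\alpha\Z\cap[-1,1]$. Given a query $\phi$, the mechanism $\M'$ asks $\M$ the query $w\phi$ and receives an answer $a$. For each $v\in V$ it runs an arbiter from $[a-wv]$. It aborts if some arbiter ends outside $\{-w,w\}$. Otherwise it returns the largest $v$ whose arbiter ended at $w$, or $-1$ if there is none.

Suppose that $|a-w\phi(\Pp)|\leq\epsilon$. If $\phi(\Pp)\geq v+\alpha$, then $a-wv\geq w\alpha-\epsilon\geq b$. Similarly, if $\phi(\Pp)\leq v-\alpha$, then $a-wv\leq-b$. So when (ii) holds, the returned value is within $2\alpha\leq\alpha_0$ of $\phi(\Pp)$.

Choose $I=O(\log(n/b))$ and $M=O(b^{-4}\log(n/b))$ so that
\begin{equation}\label{eq:failure}
k_0|V|\Big(2^{-I}+2IJ\exp(-Mb^2w^2/32)\Big)\leq\delta_0/2.
\end{equation}
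To answer $k_0$ queries, $\M'$ sends $k_0(1+|V|IJM)=O(n^2b^{-6}\log^2(n/b))$ queries to $\M$. This is at most $T$ if the constant in the theorem is large enough.

\paragraph{The queries sent to $\M$ are temperate.}
Fix an arbitrary deterministic analyst for $\M'$, and fix the private coins of $\M'$. By the first expression in~\eqref{eq:amplify}, the register after an amplification step is a function of the answers in that step alone. This function is $G$-Lipschitz in $\ell_\infty$. The initial value $[a-wv]$ and the map $z\mapsto[z+\omega b/2]$ are $1$-Lipschitz. Hence every register value, and every constant query, is a $G$-Lipschitz function of the answers of $\M$.

Now consider a query $w\phi$. Unless $\M'$ has aborted, it is a function $\Psi(Z)$ of the vector $Z$ of final values of all earlier arbiters, and the entries of $Z$ lie in $\{-w,w\}$. Distinct such vectors are at $\ell_\infty$-distance $2w$, and $|\Psi(Z)(x)|\leq w$. So $\Psi$ is $1$-Lipschitz on this set. The formula
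\[
\bar\Psi(Z)(x)=\Big[\min_{Z'}\big(\Psi(Z')(x)+\|Z-Z'\|_\infty\big)\Big],
\]
where $Z'$ ranges over vectors with entries in $\{-w,w\}$, extends $\Psi$ to a $1$-Lipschitz map on all vectors $Z$. Using $\bar\Psi$ in place of $\Psi$, and never aborting, defines a $G$-temperate analyst. Its queries agree with those of $\M'$ until $\M'$ aborts.

\paragraph{Conclusion.}
Averaging over the coins of $\M'$, the probability that $\M$ makes an error larger than $\epsilon$ before any abort is at most $\delta_0/2$. By~\eqref{eq:failure}, the probability that some step is irregular, or that some arbiter has no lucky trial, is at most $\delta_0/2$. Outside these events, (i) and (ii) show that $\M'$ never aborts and that all its answers have error at most $\alpha_0$. This contradicts Fact~\ref{su}. Undoing the rescaling turns $\epsilon$ into $\epsilon/2$, which is the bound in the theorem. \qed

\section{Monotone Analysts: Proofs}

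\subsection{Proof of Lemma~\ref{comparison}}

We use induction on $t$. If $z_s\leq z'_s$ for all $s<t$, then $q_t\leq q'_t$, because the analyst is monotone. Therefore
\[
z_t=O(q_t)\leq O(q'_t)\leq O'(q'_t)=z'_t.
\]
The reversed statement is proved in the same way. \qed

\subsection{Proof of Lemma~\ref{nesting}}

Let $O$ be $O_*$ or one of the rules $O_{j+1,c'}$, and let $q$ be a $j$-typical query. The numbers $p_i(q)+\sigma_i$ for $i\geq j$, and the number $p(q)+c'$, all lie in $[p(q)-2,p(q)+2]$. Any two of them differ by at most $4$. So, in the computation of $O(q)$, each median~\eqref{eq:cascade} taken at a level $i\geq j$ equals $p_i(q)+\sigma_i$. In particular,
\[
y_j=p_j(q)+\sigma_j\in\big[\,p(q)+\sigma_j-1,\ p(q)+\sigma_j+1\,\big].
\]
Levels $j-1,\dots,1$ are the same for $O$ and for the rules $O_{j,c}$, and their output is nondecreasing in $y_j$. Hence
\[
O_{j,\sigma_j-1}(q)\leq O(q)\leq O_{j,\sigma_j+1}(q)\qquad\text{for every $j$-typical }q.
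\]
Apply the right inequality to the queries $q_t^{j,\sigma_j+1}$ and the left inequality to the queries $q_t^{j,\sigma_j-1}$. Since $O$ is monotone, Lemma~\ref{comparison} gives the claim. \qed

\subsection{Proof of Proposition~\ref{collapse}}

\paragraph{Typicality.}
Let $E$ be the event that $q_t^{j,c}$ is $j$-typical for all $t$, all $c$, and all $j$ with $k\leq j\leq k+\ell$. For $j\geq k$, both the analyst and $O_{j,c}$ are determined by $\F_j$. So $q_t^{j,c}$ is independent of $\Ss_i$ for $i\geq j$. By Hoeffding's inequality, its mean on $\Ss_i$ is within $\gamma$ of its population mean, except with probability
\[
2e^{-2m\gamma^2}=\frac{\delta}{6rR^2T}.
\]
If two means are within $\gamma$, the corresponding floors differ by at most one. There are at most $3R^2T$ choices of $(i,j,c,t)$, so $E$ fails with probability at most $\delta/(2r)$.

\paragraph{Halving.}
Define the widths of the two parts of the $j$-th bracket, and its total width, by
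\[
W_j(1)=\sum_t\big(z_t^{j,2}-z_t^{j,0}\big),\qquad W_j(-1)=\sum_t\big(z_t^{j,0}-z_t^{j,-2}\big),\qquad W_j=W_j(1)+W_j(-1).
\]
These are nonnegative integers determined by $\F_j$. The median in~\eqref{eq:cascade} lies between $y_{j+1}$ and $p_j(q)+\sigma_j$, so every reference rule takes values in $[-2,1/\gamma+2]$. Hence $W_k\leq T(1/\gamma+4)\leq5nT$.

Let $\pi_j=W_j(\sigma_j)/W_j$, with $\pi_j=1/2$ if $W_j=0$. This ratio is determined by $\F_{j+1}$. Since $\sigma_j$ is independent of $\F_j$, we have $\EE[\pi_j\mid\F_j]=1/2$. Therefore the product $\Pi=\pi_k\cdots\pi_{k+\ell-1}$ has expectation $2^{-\ell}$. By Markov's inequality, the event $5nT\,\Pi\geq1$ has probability at most $5nT2^{-\ell}\leq\delta/(2r)$.

\paragraph{Collapse.}
Suppose that $E$ holds and that $5nT\,\Pi<1$. This has probability at least $1-\delta/r$. By Lemma~\ref{nesting}, $W_{j+1}\leq W_j(\sigma_j)=\pi_jW_j$ for $k\leq j<k+\ell$. So $W_{k+\ell}\leq5nT\,\Pi<1$, and by integrality $W_{k+\ell}=0$. The three reference transcripts at level $k+\ell$ therefore coincide. Lemma~\ref{nesting} at that level gives $z^*=z^{k+\ell,0}$.

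It follows that each real query $q$ is one of the queries $q_t^{k+\ell,0}$, and so $|p_R(q)-p(q)|\leq1$. Thus $|y_R-p(q)|\leq2$. By~\eqref{eq:cascade}, $|y_1-y_R|\leq4(R-1)$ for every query. Since $|\gamma p(q)-q(\Pp)|\leq\gamma$, we conclude that $|\gamma y_1-q(\Pp)|\leq4R\gamma$. \qed

\subsection{Proof of Theorem~\ref{monotone}}

Let $k_i=1+(i-1)\ell$, so that $k_{r+1}=R$. We define analysts $A_i$ and integer vectors $\zeta_i$ for $i=1,\dots,r$ recursively. The analyst $A_i$ asks the queries of stratum $i$, with the answers from lower strata fixed to $\gamma\zeta_1,\dots,\gamma\zeta_{i-1}$. The vector $\zeta_i$ is the transcript of $A_i$ under $O_{k_{i+1},0}$.

By the definition of negation depth, each $A_i$ is a well-defined monotone analyst. By induction, $A_i$ is determined by $\F_{k_i}$ and $\zeta_i$ by $\F_{k_{i+1}}$. So, with probability at least $1-\delta$, the conclusion of Proposition~\ref{collapse} holds for all of $A_1,\dots,A_r$. Assume that it does.

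We claim that the real answers in stratum $i$ are $\gamma\zeta_i$. Suppose this holds for all lower strata. Given its blocks and signs, the cascade applies the same rule $O_*$ to every query, regardless of what was asked before. So the real interaction in stratum $i$ is the interaction of $A_i$ with $O_*$. By Proposition~\ref{collapse}, its transcript is $\zeta_i$ and its errors are at most $4R\gamma$. This proves the claim and the accuracy bound.

Finally, $r\leq T$ implies that $\ell=O(\log(nT/\delta))$ and $\gamma=O(\sqrt{R\ell/n})$. Since $R\leq2r\ell$, we have $4R\gamma=O(r^{3/2}\ell^2/\sqrt n)$. \qed

\subsection{Proof of Corollary~\ref{tarski}}

Use the cascade with $r=1$ and $T=3d^2n$. Start from $h^0=0$. Obtain $h^{s+1}$ by asking the $d$ queries $F_i(h^s,\cdot)$ and projecting the answers onto $[0,1]$. This is a monotone analyst.

The map from $h^s$ to $h^{s+1}$ is the same in every sweep and is nondecreasing. Since $h^1\geq h^0$, the sequence is nondecreasing. Each coordinate takes at most $1/\gamma+2\leq\sqrt n+2$ values. Hence $h^{s+1}=h^s$ for some $s\leq d(\sqrt n+1)$, and this happens within $T$ queries. By Theorem~\ref{monotone}, the point $h=h^s=h^{s+1}$ has the stated property. \qed

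\subsection{Proof of Proposition~\ref{gaussian}}

Let $\Pp$ be uniform on $\{1,\dots,2n\}$. The analyst asks the indicator of each point $x$ a total of $M=\lceil8n^2\log(8n)\rceil$ times and forms the average answer $\bar a_x$. It then asks $q(x)=\mathbf 1\{\bar a_x\geq1/(2n)\}$. This analyst is monotone.

The average noise at a given point has magnitude at least $1/(2n)$ with probability at most $2e^{-M/(8n^2)}\leq1/(4n)$. So, with probability at least $1/2$, the last query is the indicator of the sample. In that case $q(\Ss)=1$ and $q(\Pp)\leq1/2$. Independently, the last noise term is nonnegative with probability at least $1/2$. \qed

\subsection{Proof of Proposition~\ref{orientation}}

The construction adapts the slice functions of monotone circuit complexity; see~\cite{valiant1986}. Suppose that $\M$ is $(\alpha,\delta_1)$-accurate for the class. We may assume that its answers lie in $[0,1]$. Let $M=\lceil(2k_0/(\alpha\delta_0))^2\rceil$.

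We define a mechanism $\M'$ for arbitrary analysts. Given the $i$-th query $\phi_i$, it asks $\M$ this query $2M$ times. It splits these rounds uniformly at random into a positive half and a negative half, with average answers $\bar a_i^+$ and $\bar a_i^-$. It draws $u_i$ uniformly from $[0,\alpha]$ and sets
\[
N_i^{\pm}=\lfloor(\bar a_i^\pm+u_i)/\alpha\rfloor.
\]
It aborts if $N_i^+\neq N_i^-$, and otherwise returns $\alpha N_i^+$. In total it sends at most $2Mk_0=O(n^6)$ queries.

The answers in a block are independent of its split and of $u_i$. Given these answers, $\bar a_i^+-\bar a_i^-$ has mean zero and variance at most $1/M$. So the probability of aborting in a given block is at most $\EE|\bar a_i^+-\bar a_i^-|/\alpha\leq1/(\alpha\sqrt M)$. The total probability of an abort is at most $\delta_0/2$.

Fix a deterministic analyst for $\M'$, all splits, and all $u_i$. We exhibit an analyst that is monotone up to signs and agrees with $\M'$ until it aborts. Its flipped rounds are the negative ones. Regard $\phi_i$ as a function of $N_1^+,\dots,N_{i-1}^+$, and let $D_i=\sum_{s<i}(N_s^+-N_s^-)$. In block $i$:
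\begin{itemize}
\item if $D_i=0$, ask $\phi_i$ in every round;
\item if $D_i>0$, ask the constant $1$ in positive rounds and $0$ in negative rounds;
\item if $D_i<0$, ask the constant $0$ in positive rounds and $1$ in negative rounds.
\end{itemize}
After the flips, raising the answers can only raise each $N_s^+$ and lower each $N_s^-$. So either all these integers are unchanged, and so is the query, or $D_i$ strictly increases. In the second case, the old query is $0$ or the new query is $1$ after the flips. Hence the analyst is monotone up to signs.

It follows that $\M$ makes an error larger than $\alpha$ before any abort with probability at most $\delta_0/2$. So $\M'$ is $(2\alpha,\delta_0)$-accurate for all analysts that ask $k_0$ queries. This contradicts Fact~\ref{su}. \qed

\section{Beyond a Single Monotone Phase: Proofs}

\subsection{Proof of Theorem~\ref{phases}}

We may assume that $n\geq2r$. Form $r$ working sets and $r$ holdout sets, all disjoint and of size $n'=\lfloor n/(2r)\rfloor$. Let $\epsilon=C\log^2(nT/\delta)/\sqrt{n'}$. For $C$ large enough, two statements hold. By Theorem~\ref{monotone}, a depth-one cascade on $n'$ samples is $(\epsilon,\delta/(2r))$-accurate for monotone analysts. By Hoeffding's inequality, empirical means on $n'$ samples are $(\epsilon,\delta/(2r))$-accurate for $T$ fixed queries.

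The mechanism proceeds in epochs. In epoch $i$, it runs a fresh cascade on the $i$-th working set. It releases the cascade's answer if that answer is within $2\epsilon$ of the mean on the $i$-th holdout set. Otherwise it starts epoch $i+1$ with the same query, or halts if $i=r$.

Condition on everything before epoch $i$, including the pending query. The two sets of that epoch are still independent samples from $\Pp$. We consider two hypothetical continuations.

In the first, the analyst receives the answers of the $i$-th cascade with no checks. Its queries are independent of the $i$-th holdout set. They include all real queries of the epoch, up to and including the one that fails the check. So, except with probability $\delta/(2r)$, the holdout means of all these queries have error at most $\epsilon$. Every answer released in the epoch then has error at most $3\epsilon$. This holds for any analyst.

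For the second, suppose that the analyst works in monotone phases, and let its current monotone analyst run on against the $i$-th cascade with no checks. Fixing a prefix of the answers preserves monotonicity. So, except with probability $\delta/(2r)$, all answers in this continuation have error at most $\epsilon$. The real interaction agrees with it until the phase or the epoch ends. If the holdout means are also accurate, no check fails during the current phase.

By a union bound over the epochs, with probability at least $1-\delta$ all released answers have error at most $3\epsilon$ and, for an analyst with monotone phases, each epoch starts in a later phase than the previous one. If there are at most $r$ phases, no check fails in epoch $r$, and the mechanism does not halt. \qed

\end{document}
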